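# Agent States That Are Right on Average: Sharp Regret Bounds under On-Policy Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an agent that acts over one unbroken stream of experience, in an arbitrary environment, through a representation with $S$ states and $A$ actions. Dong, Van Roy and Zhou (2021) bounded its regret by a term of order $T^{4/5}$ plus $3T$ times the distortion of the representation. Their distortion is a supremum over histories, so one rare history can void the guarantee. We replace the supremum by an $L^p$ average over the histories that policies visit. A single agent has, for all $p\in[1,\infty]$ and against every policy with averaging time at most $\tau$, regret $\tilde O(\tau S\sqrt{AT})$ plus $(6S)^{1/p}T$ times the $L^p$ distortion. We prove that the order $S^{1/p}$ cannot be lowered by any agent that learns in polynomially many steps. Thus $p=\Theta(\log S)$ is the threshold at which a loss bounded by a constant multiple of distortion becomes attainable. The square-root agent needs computation exponential in $S$. A second agent stores $O(S)$ numbers and attains the same distortion term with a $T^{2/3}$ rate.

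## 1 Introduction

An agent in a complex environment must compress its history, and any practical compression will sometimes discard something important. A useful guarantee should charge for such failures according to how often they can occur. The guarantee of Dong, Van Roy and Zhou (2021), henceforth DVZ, charges for the worst failure in every period. This paper determines how far that charge can be reduced, and also improves the rate of learning.

### 1.1 Complex Environments

We use the model of DVZ. There are finite sets $\mathcal A$ of actions and $\mathcal O$ of observations. Given the history $H_t=(A_0,O_1,\dots,A_{t-1},O_t)$ and action $A_t$, the environment draws $O_{t+1}$ from an unknown law $\rho(\cdot\mid H_t,A_t)$. No Markov property, mixing or reset is assumed. All probabilities below refer to a fixed environment.

The agent is given a finite set $\mathcal S$ of *aleatoric states*, an initial state $S_0$, an update rule $S_{t+1}=f(S_t,A_t,O_{t+1})$ and rewards $R_{t+1}=r(S_t,A_t,O_{t+1})\in[0,1]$. We write $\phi(h)$ for the state produced by history $h$, and set $S=|\mathcal S|$ and $A=|\mathcal A|$.

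### 1.2 Policies and Performance

A policy $\pi$ maps histories to action distributions. Let $\lambda_\pi(h,T)$ be its expected average reward over the $T$ steps following $h$. Let $\lambda_\pi$ be the limit inferior of this quantity from the empty history. The *averaging time* $\tau_\pi$ is the least number such that $|\lambda_\pi(h,T)-\lambda_\pi|\le\tau_\pi/T$ for all $h$ and $T\ge1$. Regret is
$$\mathrm{Regret}_\pi(T)=\mathbb E\sum_{t=0}^{T-1}(\lambda_\pi-R_{t+1}).$$
The main theorem of DVZ states that their optimistic Q-learning agent satisfies
$$\mathrm{Regret}_\pi(T)\le\big(120\sqrt{SA\log(2T^2)}+5\tau_\pi\big)T^{4/5}+3\overline\Delta_{\tau_\pi}T+(54SA+18\log T)T^{1/5}+2\tau_\pi^5,\tag{1}$$
where $\overline\Delta$ is the worst-case distortion recalled in Section 2.1.

### 1.3 Example: A Rare Alarm

Each observation carries an alarm that rings independently with small probability $\xi$. Ordinarily, action 1 pays 1 and action 2 pays 0. Immediately after an alarm the payoffs are exchanged. Suppose there is one aleatoric state, so that alarms are forgotten.

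This representation is nearly perfect, since always choosing action 1 loses only $\xi$ per period. Yet its worst-case distortion is 1, so (1) says nothing, whatever the value of $\xi$. Our bound gives an eventual loss of at most $12\xi$ per period.

## 2 Contributions and Related Literature

### 2.1 Framing of Learning Objectives

Fix a horizon $\tau\ge1$ and put $\gamma=1-1/\tau$. Let $Q_*^\gamma(h,a)$ be the optimal discounted action value. The error of a table $q:\mathcal S\times\mathcal A\to[0,\tau]$ at history $h$ is
$$e_q(h)=\max_a\big|Q^\gamma_*(h,a)-q(\phi(h),a)\big|.$$
For $1\le p<\infty$, define the *on-policy distortion*
$$\Delta_{\tau,p}=2\min_q\ \sup_{h,\pi}\Big((1-\gamma)\,\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t e_q(H_t)^p\ \Big|\ H_0=h\Big]\Big)^{1/p}.$$
Also put $\Delta_{\tau,\infty}=2\min_q\sup_h e_q(h)$ and $\overline\Delta_{\tau,p}=\sup_{\tau'\ge\tau}\Delta_{\tau',p}$. The minima exist because the objectives are Lipschitz in $q$.

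These quantities are nondecreasing in $p$. The largest, $\Delta_{\tau,\infty}$, is the greatest variation of $Q_*^\gamma(\cdot,a)$ among histories that share a state. So $\overline\Delta_{\tau,\infty}$ is exactly the $\overline\Delta_\tau$ of (1).

In the alarm example, $Q_*^\gamma(h,a)$ is $\gamma\tau$ plus the immediate payoff. Taking $q$ to be its value in the absence of an alarm gives $\Delta_{\tau,1}\le2(\xi+1/\tau)$, whereas $\Delta_{\tau,\infty}=1$.

### 2.2 Performance Analysis

The table compares the bounds for $\tau\ge\max\{1,\tau_\pi\}$. Constants, logarithms and lower-order terms are omitted from the learning term.

| Agent | Learning term | Loss per period | Memory |
|---|---|---|---|
| DVZ | $(\sqrt{SA}+\tau)T^{4/5}$ | $3\overline\Delta_{\tau_\pi,\infty}$ | $O(SA)$ |
| Sweeping | $\tau(SA)^{1/3}T^{2/3}$ | $\inf_p(6S)^{1/p}\overline\Delta_{\tau,p}$ | $O(S)$ |
| Balancing | $\tau S\sqrt{AT}$ | $\inf_p(6S)^{1/p}\overline\Delta_{\tau,p}$ | exponential |

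Corollary 9 shows that the coefficient $S^{1/p}$ is of optimal order for every $p$.

Among earlier results, square-root regret without resets is known for Markov decision processes (Zhang and Xie, 2023; Boone and Zhang, 2024; Zamir, Zurek and Chen, 2026). Those analyses require a Markov state. Loss proportional to aggregation error, with no horizon factor, appears in Van Roy (2006), Dong, Van Roy and Zhou (2019) and Russo (2020), with error measured in the supremum norm.

Errors averaged under policies have also been studied. Munos and Szepesvári (2008) assume concentrability, and Agarwal et al. (2020) assume resets and approximation of policy values. Li and Yang (2023) treat episodic problems in which Bellman backups of all value functions are approximated on average. Their coefficient is polynomial in the horizon and dimension. We approximate only $Q_*^\gamma$ and use no resets, and our coefficient involves neither the horizon nor $A$.

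### 2.3 Agent Design

Our agents guess a target reward and sequentially test, at each state, whether their current values can support it. Several ingredients come from earlier work.

- The tests are nonnegative supermartingales, as in testing by betting (Shafer, 2021).
- Learning against a target is called satisficing (Michel, Hajiabolhassan and Ortner, 2023).
- Allowing for a corruption budget and guessing it on a geometric grid follow Lykouris et al. (2019) and Wei, Dann and Zimmert (2021).
- The sweeping agent lowers values in discrete steps, like delayed Q-learning (Strehl et al., 2006).
- The balancing agent adapts the balanced points with which Chen, Li and Yannakakis (2024) find fixed points of contractions; see also Haslebacher et al. (2025). We obtain such points from transportation duality, in the manner of Aurenhammer, Hoffmann and Aronov (1998), and combine them with multiplicative weights.

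## 3 Value Functions

Fix a planning horizon $L\ge1$ and let $\gamma=1-1/L$. Write $\mathbb E_{h,a}$ for expectation over the reward $R$, history $H'$ and state $S'$ that follow action $a$ at $h$. The optimal values lie in $[0,L]$ and satisfy
$$Q_*^\gamma(h,a)=\mathbb E_{h,a}[R+\gamma V_*^\gamma(H')],\qquad V_*^\gamma(h)=\max_aQ_*^\gamma(h,a).$$
We use one fact from Section 3 of DVZ, which follows by summation by parts.

**Lemma 1.** *For all $\pi$ and $h$, the discounted value of $\pi$ satisfies $|V_\pi^\gamma(h)-L\lambda_\pi|\le\tau_\pi$. In particular, $V_*^\gamma(h)\ge L\lambda_\pi-\tau_\pi$.*

Our analysis depends on the environment only through the following object.

**Definition 2.** A *certificate* with gain $g\in(0,1]$ and error rate $\beta\ge0$ consists of maps $\sigma:\mathcal S\to\mathcal A$ and $u:\mathcal S\to[0,L]$, together with functions $b(h,a)\ge0$ and $W(h)\in[0,\beta L]$. For all $h$ and $a$, with $s=\phi(h)$, they must satisfy
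$$\mathbb E_{h,\sigma(s)}\big[g-R+u(s)-\gamma u(S')\big]\le b(h,\sigma(s)),\tag{2}$$
$$b(h,a)+\gamma\,\mathbb E_{h,a}W(H')\le W(h).\tag{3}$$
Its *level* is $G=g-4S\beta-2/L$.

Condition (2) is a Bellman inequality with violation $b$. Condition (3) says that no policy accumulates violations at a discounted rate above $\beta$.

**Lemma 3.** *Let $p\in[1,\infty]$ and suppose that*
$$G_0:=\lambda_\pi-\frac{\tau_\pi+3}{L}-(6S)^{1/p}\Delta_{L,p}>0.$$
*Then there is a certificate of level at least $G_0$.*

Proofs are in the appendices.

## 4 Agent Design and Performance Analysis

We first describe how to pursue a given target, then how to find the target, and finally how to dispense with a fixed duration. Both agents are deterministic.

### 4.1 Pursuing a Target

Fix an integer duration $N$ and a horizon $L\in[1,N]$. Put $\eta=1/(16L)$ and
$$Z=\{(1-\eta)^{-j}-1:\ j=0,1,\dots\}\cap[0,L],\qquad Y=\{1-\eta z:\ z\in Z\}.$$
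Then $Y\subset[15/16,1]$ and $|Y|\le1+16L\log(1+L)$. Small elements of $Y$ represent high values.

A *trial* receives a target $\mu\le1$ and an allowance $\omega\in(0,1/S]$. It runs for at most $N$ steps and may *quit* earlier. For each state it holds a number $y(s)>0$, an action $a(s)$ and a score $D_s$. *Opening a test* at $s$ sets $D_s=-\eta\omega L/2$. At time $t$ the trial plays $a(S_t)$ and then updates every score:
$$D_s\leftarrow D_s+\frac12\,\mathbf 1\{S_t=s\}\Big(\eta(\mu+S\omega-R_{t+1})+\log\frac{y(S_{t+1})}{y(S_t)}\Big)-\frac{\eta\omega}{2}.\tag{4}$$
Every state receives the allowance at every step, whether or not it is visited. This lets a rarely visited state absorb a large share of the errors. Paying for $S$ allowances is the source of the factor $S$ in the level.

**Algorithm 1 (sweeping trial).** List the pairs in $Y\times\mathcal A$ in nondecreasing order of the first coordinate.

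1. Set each $(y(s),a(s))$ to the first pair, and open a test at every state.
2. Act and update the scores. Whenever $D_s\ge\log(SN^2)$, the test at $s$ *fails*.
3. After a failure at $s$, move $(y(s),a(s))$ to the next pair and open a new test at $s$. Quit if no pair remains.

**Algorithm 2 (balancing trial).** A hypothesis is a pair $i=(y_i,\sigma_i)\in Y^{\mathcal S}\times\mathcal A^{\mathcal S}$. Give each hypothesis weight $w_i=1$, and repeat the following *round*.

1. Let $\bar w$ be the normalized weights. Minimize $\sum_{i,s}x_{is}\log y_i(s)$ over $x\ge0$ subject to $\sum_sx_{is}=\bar w_i$ and $\sum_ix_{is}=1/S$. Set $y(s)=e^{z_s}$, where $z_s$ is an optimal dual variable for the constraint at $s$.
2. Choose $a(s)$ to maximize $\sum_{i:\sigma_i(s)=a}x_{is}$ over $a$, and call the maximum $m_s$. Set
$$\kappa_i(s)=\mathbf 1\{\sigma_i(s)=a(s)\}\,\frac{x_{is}}{SA\,m_s\bar w_i}.$$
3. Open a test at every state. Act and update the scores until some $D_s\ge\log3$.
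4. With $\chi(D)=1-\sqrt{2/(1+e^D)}$, multiply each $w_i$ by $1-\sum_s\kappa_i(s)\chi(D_s)$. Quit if $\sum_iw_i<1/N$.

Define the *budget* $M_0$ of a trial by
$$M_0=\begin{cases}16L\,SA|Y|\,\big(2\log(SN^2)+1\big)&\text{(sweeping)},\\ 32L\,\big(4SA\log\big(N(A|Y|)^S\big)+2S\big)&\text{(balancing)}.\end{cases}$$

**Lemma 4.** *Start either trial at any history.*

*(a) On every trajectory, the sum of $\mu-R_{t+1}$ over any initial segment of the trial is at most $M_0$.*

*(b) Suppose some certificate satisfies $\omega\ge2\beta$ and $\mu+S\omega\le g-1/L$. Then the trial quits with probability at most $N^{-2}$.*

### 4.2 Finding the Target

Let $J=\lceil\log_2L\rceil$ and $M=(J+1)M_0$. An *attempt* at $\mu$ runs trials with target $\mu$ and allowances $\omega=2^{-j}/S$ for $j=0,\dots,J$. It moves to the next trial when the current one quits, and it *fails* if the last one quits.

**Algorithm 3 (target search).** Set $U=\alpha=1$. Repeat the following until $N$ steps have been taken.

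1. Run a fresh attempt at $U-\alpha$ for $\lceil M/\alpha\rceil$ steps, stopping early if it fails.
2. If it fails, set $U\leftarrow U-\alpha$ and then $\alpha\leftarrow2\alpha$. Otherwise it is *completed*, and we set $\alpha\leftarrow\alpha/2$.

**Theorem 5.** *Start Algorithm 3 at any history. For all $n\le N$, all $\pi$ and all $p\in[1,\infty]$,*
$$\mathbb E\sum_{t=0}^{n-1}(\lambda_\pi-R_{t+1})\le35M\log(4N)+1+n\Big(\frac{\tau_\pi+3}{L}+(6S)^{1/p}\Delta_{L,p}\Big).$$

### 4.3 Growing the Horizon

The complete agent runs Algorithm 3 in consecutive phases of lengths $N=1,2,4,\dots$. The environment and the aleatoric state are never reset. With $\ell=\log(4SAN)$, the two agents use
$$L=\max\Big\{1,\Big(\frac N{S^2A\ell^3}\Big)^{1/2}\Big\}\ \ \text{(balancing)},\qquad L=\max\Big\{1,\Big(\frac N{SA\ell^4}\Big)^{1/3}\Big\}\ \ \text{(sweeping)}.$$
Neither agent is told $T$, $\tau$, $p$ or any distortion. Our main result follows.

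**Theorem 6.** *There is a universal constant $C$ such that the following holds for every environment, policy $\pi$, $\tau\ge\max\{1,\tau_\pi\}$, $p\in[1,\infty]$ and $T\ge1$. The balancing agent satisfies*
$$\mathrm{Regret}_\pi(T)\le C\tau S\sqrt{AT}\,\log^{3/2}(4SAT)+(6S)^{1/p}\,\overline\Delta_{\tau,p}\,T.$$
*The sweeping agent, which uses $O(S)$ stored numbers and $O(S)$ operations per step, satisfies*
$$\mathrm{Regret}_\pi(T)\le C\tau(SA)^{1/3}T^{2/3}\log^{4/3}(4SAT)+(6S)^{1/p}\,\overline\Delta_{\tau,p}\,T.$$

The bound (1) exceeds $T$ unless $T\ge(SA)^{5/2}$, and in that range $(SA)^{1/3}T^{2/3}\le T^{4/5}$. So the sweeping bound at $p=\infty$ is already at least as strong as (1), up to constants and logarithms in the learning term.

The exponent $1/2$ of the balancing bound is optimal. A stochastic bandit has $S=1$ and zero distortion, and it forces regret $\Omega(\sqrt{AT})$ (Auer et al., 2002).

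Dividing by $T$, and letting first $T$ and then $\tau$ grow, gives the asymptotic loss.

**Corollary 7.** *For either agent, every $\pi$ with $\tau_\pi<\infty$ and every $p$,*
$$\limsup_{T\to\infty}\frac{\mathrm{Regret}_\pi(T)}T\le(6S)^{1/p}\limsup_{\tau\to\infty}\Delta_{\tau,p}.$$

At $p=\log(6S)$ the coefficient is $e<3$. Thus an $L^{\log(6S)}$ average can replace the supremum in (1) without raising the coefficient.

### 4.4 Limits of Averaging

The next result applies to all agents, including randomized ones with unlimited computation and access to the full history.

**Theorem 8.** *Let $A\ge n\ge k\ge2$ be integers. There are an interface with $A$ actions, a representation with $S=n+k$ states and a family of deterministic environments with the following properties.*

*(a) Each environment has a policy $\pi$ with $\lambda_\pi=1$ and $\tau_\pi\le k$. It also satisfies $\overline\Delta_{n,p}\le2k(2k/n)^{1/p}$ for all $p\in[1,\infty]$.*

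*(b) For every agent and every $T\le\frac12(A/n)^k$, some environment in the family has $\mathrm{Regret}_\pi(T)\ge T/2$.*

**Corollary 9.** *For each $d\ge1$ and $c\in(0,1]$ there are $c'>0$ and $S_{\min}$ with the following property. Let $S\ge S_{\min}$ and $p\in[1,\infty]$. Suppose that, for every interface and representation with $S$ states, some agent guarantees*
$$\mathrm{Regret}_\pi(T)\le d\,(SA\tau)^dT^{1-c}+K\,\overline\Delta_{\tau,p}\,T$$
*for all environments, $\pi$, $T$ and $\tau\ge\max\{1,\tau_\pi\}$, where $K$ may depend on $S$ and $p$. Then $K\ge c'S^{1/p}$.*

The constants do not depend on $p$. Hence a bounded coefficient requires $p=\Omega(\log S)$.

## 5 Closing Remarks

A representation need not be accurate at every history. Its $L^p$ error under the policies of the environment controls the loss, and the optimal coefficient has order $S^{1/p}$.

Three questions remain open. We do not know whether the square-root bound can be attained with polynomial computation. We do not claim that its dependence on $S$ and $\tau$ is optimal. Finally, Corollary 9 uses about $S^2$ actions, so a smaller coefficient may be possible when the number of actions is fixed.

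## Appendix A. Proofs

### A.1 Proof of Lemma 3

Let $q$ attain $\Delta_{L,p}$. Put
$$\nu=\Delta_{L,p}/2,\qquad c=(6S)^{1/p}\nu,\qquad\varepsilon=(1-1/p)c.$$
Since $G_0>0$, we have $\varepsilon\le c<1$. Define
$$d(h)=(e_q(h)-\varepsilon)_+,\qquad W_0(h)=\sup_{\pi'}\mathbb E_{\pi'}\Big[\sum_{t\ge0}\gamma^td(H_t)\,\Big|\,H_0=h\Big],\qquad\beta_0=\frac1L\sup_hW_0(h).$$
We first claim that
$$\varepsilon+6S\beta_0\le c.\tag{5}$$
If $p=\infty$ or $\nu=0$, then $d=0$ and (5) is clear. Otherwise Young's inequality gives $e_q\le\varepsilon+e_q^p/(pc^{p-1})$. Hence $\beta_0\le\nu^p/(pc^{p-1})=c/(6Sp)$, which proves (5).

Let $\sigma$ be greedy for $q$, and set
$$v_0=\Big(\inf_hV_*^\gamma(h)-\varepsilon\Big)_+,\qquad v(s)=\max\{q(s,\sigma(s)),\,v_0\},\qquad u=v-v_0.$$
Then $u$ takes values in $[0,L]$. For $s=\phi(h)$ we have $V_*^\gamma(h)\le q(s,\sigma(s))+\varepsilon+d(h)$. This implies both
$$V_*^\gamma(h)\le v(s)+\varepsilon+d(h)\qquad\text{and}\qquad v(s)\le q(s,\sigma(s))+d(h).$$
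For the second inequality, note that $v_0$ is either $0$ or at most $V_*^\gamma(h)-\varepsilon$.

Put $b(h,a)=2d(h)+\gamma\mathbb E_{h,a}d(H')$. The Bellman equation now gives
$$v(s)\le Q_*^\gamma(h,\sigma(s))+\varepsilon+2d(h)\le\mathbb E_{h,\sigma(s)}[R+\gamma v(S')]+2\varepsilon+b(h,\sigma(s)).$$
This is (2) with $g=v_0/L-2\varepsilon\le1$.

Next set $W=3W_0-d$ and $\beta=3\beta_0$, so that $0\le W\le\beta L$. The Bellman equation for $W_0$ gives $d(h)+\gamma\mathbb E_{h,a}W_0(H')\le W_0(h)$. Therefore
$$b(h,a)+\gamma\mathbb E_{h,a}W(H')=2d(h)+3\gamma\mathbb E_{h,a}W_0(H')\le W(h),$$
which is (3).

By Lemma 1 and (5), the level satisfies
$$g-12S\beta_0-\frac2L\ \ge\ \lambda_\pi-\frac{\tau_\pi+\varepsilon+2}L-2(\varepsilon+6S\beta_0)\ \ge\ G_0.$$
In particular, $g>0$. ∎

### A.2 Validity of the Tests

Assume the hypothesis of Lemma 4(b). Round each $u(s)$ down to the nearest element $\tilde u(s)$ of $Z$, and put $y^*(s)=1-\eta\tilde u(s)\in Y$.

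**Lemma 10.** *Let $t_0\le t_1$ be bounded stopping times. Suppose a test at $s$ is opened at $t_0$ and runs until $t_1$. Suppose also that, whenever $t_0\le t<t_1$ and $S_t=s$, the trial plays $\sigma(s)$ and its current $y$ satisfies*
$$\frac{y(s')}{y(s)}\le\frac{y^*(s')}{y^*(s)}\quad\text{for all }s'.\tag{6}$$
*Then the score at $t_1$ satisfies $\mathbb E[e^{D_s}\mid H_{t_0}]\le1$.*

**Proof.** We construct two supermartingales, one for the noise and one for the violations.

*Noise.* The spacing of $Z$ gives $u\ge\tilde u\ge(1-\eta)u-\eta$. Since $2\eta\le1/L$, it follows that $(1-\eta)\tilde u\ge\gamma u-\eta$. Let $z=\eta(g-R)$, so that $|z|\le\eta$. Using $e^z\le1+z+z^2$ and $0<y^*\le1$,
$$y^*(S')e^z\le1+z-\eta(1-\eta)\tilde u(S')+\eta^2\le1+\eta\big(g-R-\gamma u(S')\big)+2\eta^2.$$
For $\phi(h)=s$, condition (2) and the bound $1-\eta u(s)\le y^*(s)$ then give
$$\mathbb E_{h,\sigma(s)}\big[y^*(S')e^{\eta(g-R)}\big]\le y^*(s)+\eta\,b(h,\sigma(s))+2\eta^2.\tag{7}$$

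Put $\theta=4\eta/3$ and $b_t=b(H_t,A_t)$. Define
$$X_t=e^{\eta(\mu+S\omega-R_{t+1})}\,\frac{y^*(S_{t+1})}{y^*(S_t)}\quad\text{if }S_t=s,\qquad X_t=1\quad\text{otherwise}.$$
We have $\eta(\mu+S\omega)\le\eta g-16\eta^2$ and $1/y^*\le4/3$. When $S_t=s$, (7) therefore yields
$$\mathbb E[X_t\mid H_t]\le e^{-16\eta^2}(1+\theta b_t+3\eta^2)\le1+\theta b_t.$$
The final bound also holds when $S_t\ne s$. So the process
$$P_t=\prod_{j=t_0}^{t-1}\frac{X_j}{1+\theta b_j},$$
stopped at $t_1$, is a nonnegative supermartingale that starts at 1.

*Violations.* Since $W\le\beta L$, condition (3) implies $b(h,a)+\mathbb E_{h,a}W(H')\le W(h)+\beta$. Since $\beta\le\omega/2\le1/2$, we also have $1+2\eta W\le3/2$. Consequently,
$$(1+\theta b(h,a))\,\mathbb E_{h,a}[1+2\eta W(H')]\le1+2\eta\big(b(h,a)+\mathbb E_{h,a}W(H')\big)\le(1+2\eta W(h))\,e^{\eta\omega}.$$
Hence
$$P'_t=e^{-\eta\omega L}\,(1+2\eta W(H_t))\prod_{j=t_0}^{t-1}(1+\theta b_j)e^{-\eta\omega}$$
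is a nonnegative supermartingale. Its initial value is at most $e^{-\eta\omega L}(1+2\eta\beta L)\le1$.

By (4) and (6), the score at $t_1$ satisfies $e^{2D_s}\le P_{t_1}P'_{t_1}$. The Cauchy–Schwarz inequality and optional stopping finish the proof. ∎

### A.3 Proof of Lemma 4 for the Sweeping Trial

All ratios $y(s')/y(s)$ are at most $16/15$, and $\mu+S\omega\le2$. So one step raises a score by at most $\frac12(\frac18+\log\frac{16}{15})<0.1$.

*(a)* Consider an initial segment, and let $m\le SA|Y|$ be the number of tests opened in it. The latest score of each is at most $\log(SN^2)+0.1$. At every step exactly one test per state is running, so the terms $S\omega$ and $\omega$ in (4) cancel in the sum over tests. Writing $y_t$ for the table in force at time $t$, we get
$$2\sum_{\text{tests}}D=\eta\sum_t(\mu-R_{t+1})+\sum_t\log\frac{y_t(S_{t+1})}{y_t(S_t)}-m\eta\omega L.$$
Each coordinate of $y_t$ is nondecreasing within $[15/16,1]$. The middle sum telescopes apart from these changes, so it is at least $-(S+1)\log\frac{16}{15}$. Since $\eta\omega L\le1/16$,
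$$\eta\sum_t(\mu-R_{t+1})\le m\Big(2\log(SN^2)+0.2+\frac1{16}\Big)+(S+1)\log\frac{16}{15}\le\eta M_0.$$

*(b)* Call the test at $s$ with pair $(y^*(s),\sigma(s))$ *critical*. The trial cannot quit without failing a critical test. Let $t_1$ be the first time a critical test fails, or the end of the trial if none does.

Before $t_1$ we have $y\le y^*$ in every coordinate. So (6) holds during the critical test at $s$, where $y(s)=y^*(s)$. By Lemma 10 and Markov's inequality, that test fails at $t_1$ with probability at most $1/(SN^2)$. Summing over $s$ proves the claim. ∎

### A.4 Proof of Lemma 4 for the Balancing Trial

Optimal dual variables $(c_i,z_s)$ for Step 1 satisfy $c_i+z_s\le\log y_i(s)$, with equality when $x_{is}>0$. Hence
$$x_{is}>0\quad\Longrightarrow\quad\frac{y(s')}{y(s)}\le\frac{y_i(s')}{y_i(s)}\ \text{ for all }s'.\tag{8}$$
Every $s$ has some $x_{is}>0$, so all ratios of $y$ are at most $16/15$. As in Section A.3, a step raises a score by less than $0.1$. All scores therefore remain below $\log4$.

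Since $m_s\ge1/(SA)$, we have
$$\sum_s\kappa_i(s)\le1,\qquad\sum_i\bar w_i\kappa_i(s)=\frac1{SA}.\tag{9}$$
As $\chi<1$, all weights remain positive.

**Lemma 11.** *The function $4\chi(D)-D$ is nonnegative for $D\le\log4$, and it exceeds $0.07$ on $[\log3,\log4]$.*

**Proof.** With $z=e^D$, we have $4\chi'(D)=z\,(2/(1+z))^{3/2}$. Moreover,
$$(1+z)^3-8z^2=(z-1)(z^2-4z-1),$$
and the last factor is negative on $(0,4]$. So $4\chi(D)-D$ decreases for $D<0$, vanishes at $0$, and increases on $[0,\log4]$. Its value at $\log3$ is $4-2\sqrt2-\log3>0.07$. ∎

*(a)* The table $y$ is fixed within a round. Summing (4) over states and over any initial segment of a round gives
$$\frac\eta2\sum_t(\mu-R_{t+1})\le\sum_sD_s+\frac12\Big(\log\frac{16}{15}+\frac1{16}\Big)\le\sum_sD_s+0.07.\tag{10}$$
At the end of a round some score lies in $[\log3,\log4]$. By Lemma 11, the right side of (10) is then at most $4\sum_s\chi(D_s)$.

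By (9), Step 4 multiplies the total weight by
$$1-\frac1{SA}\sum_s\chi(D_s)\ \le\ \exp\Big(-\frac1{SA}\sum_s\chi(D_s)\Big).$$
The total weight starts at $(A|Y|)^S$, and it is at least $1/N$ when the current round begins. So the quantities $\sum_s\chi(D_s)$ from all earlier rounds add up to at most $SA\log(N(A|Y|)^S)$.

For the current round, the right side of (10) is at most $S\log4+0.07\le2S$. Adding these bounds and multiplying by $2/\eta=32L$ gives $M_0$.

*(b)* Let $i$ be the hypothesis $(y^*,\sigma)$, and condition on the history at the start of a round. If $\kappa_i(s)>0$, then $a(s)=\sigma(s)$ and (8) gives (6). By Lemma 10, $\mathbb Ee^{D_s}\le1$ at the end of the round. If the trial is interrupted during a round, we apply Step 4 at that moment for the purpose of analysis.

Put $\psi_s=(1+e^{D_s})/2$, so that $1-\chi(D_s)=\psi_s^{-1/2}$. By (9) and convexity of $x\mapsto x^{-2}$,
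$$\Big(1-\sum_s\kappa_i(s)\chi(D_s)\Big)^{-2}\le1-\sum_s\kappa_i(s)+\sum_s\kappa_i(s)\psi_s.$$
The right side has conditional mean at most 1. Thus $w_i^{-2}$, indexed by rounds, is a nonnegative supermartingale that starts at 1. Quitting requires $w_i^{-2}>N^2$. By the maximal inequality, this has probability at most $N^{-2}$. ∎

### A.5 Proof of Theorem 5

If $G_0\le0$, the claim holds because rewards are nonnegative. Otherwise, Lemma 3 provides a certificate with level $G\ge G_0>0$. It suffices to show that
$$\mathbb E\sum_{t<n}(G-R_{t+1})\le35M\log(4N)+1.$$

*Attempts.* By Lemma 4(a), the sum of $\mu-R_{t+1}$ over any initial segment of an attempt is at most $M$.

Since $G>0$, we have $2S\beta<1$. So the grid contains an $\omega$ with $2S\beta\le S\omega\le4S\beta+1/L$. If $\mu\le G$, this $\omega$ satisfies the hypothesis of Lemma 4(b). An attempt at such a $\mu$ therefore fails with conditional probability at most $N^{-2}$.

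There are at most $N$ attempts. Outside an event of probability $1/N$, which contributes at most 1 to the expectation, every failed attempt has $\mu>G$. We work outside that event from now on.

*The search.* Let $\Gamma=U-G$, which starts in $[0,1)$. A failure requires $\alpha<\Gamma$, and it replaces $(\Gamma,\alpha)$ by $(\Gamma-\alpha,2\alpha)$. Since $\alpha$ is a power of two, it follows that $0\le\Gamma<1$ and $\alpha\le1$ throughout. Because $\alpha\le1$, failures never outnumber completions.

An attempt that runs for $m$ steps contributes at most $M+(\alpha-\Gamma)m$ to $\sum_t(G-R_{t+1})$. There are three cases.

- A failed attempt has $\alpha<\Gamma$ and contributes at most $M$.
- A completed attempt with $\Gamma\ge3\alpha$ has $m\ge M/\alpha$ and contributes at most $-M$.
- Any other attempt, including a final interrupted one, contributes at most $M+\alpha\lceil M/\alpha\rceil\le3M$.

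Let $k$ be the number of completions with $\Gamma<3\alpha$, and $k'$ the number of other completions. The total contribution is at most
$$M(k+k')-Mk'+3Mk+3M=(4k+3)M.$$

To bound $k$, consider $\Gamma+\alpha$. It starts at or below 2, is unchanged by failures and is reduced by completions. Each of the $k$ completions multiplies it by at most $7/8$. A completion requires $M/\alpha\le N$, so $\alpha\ge1/(2N)$ at all times. Hence $2(7/8)^k\ge1/(2N)$, which gives $k\le8\log(4N)$. The total is therefore at most $35M\log(4N)$. ∎

### A.6 Concluding the Proof of Theorem 6

Consider a phase of length $N$, of which $n\le N$ steps occur before time $T$. Put $(j,B)=(1,S^2A\ell^3)$ for the balancing agent and $(j,B)=(2,SA\ell^4)$ for the sweeping agent. In both cases $L=\max\{1,(N/B)^{1/(j+1)}\}$.

We have $J+1=O(\ell)$, $|Y|=O(L\ell)$ and $\log(A|Y|)=O(\ell)$. The definition of $M_0$ therefore gives $M\log(4N)=O(BL^j)$.

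If $L\le\tau$, the regret of the phase is at most $N\le\tau N/L$.

If $L>\tau$, then $L>1$, so $BL^j=N/L\ge1$. Also $\Delta_{L,p}\le\overline\Delta_{\tau,p}$. Apply Theorem 5 conditionally on the history at the start of the phase. The regret of the phase is at most
$$O(\tau N/L)+n\,(6S)^{1/p}\,\overline\Delta_{\tau,p}.$$

In either case $N/L\le B^{1/(j+1)}N^{j/(j+1)}$. Every phase that begins before time $T$ has $N\le T$. Summing the geometric series over phases gives both bounds.

The sweeping agent stores a list position and a score for each state, along with a constant number of counters. It updates each of these a constant number of times per step. ∎

## Appendix B. Lower Bounds

### B.1 Proof of Theorem 8

The construction is a combination lock in which partial progress is hidden. Any policy that makes partial progress too often causes that progress to be revealed. This keeps the average distortion small without helping an uninformed agent.

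*Representation.* The states form a ring $\{0,\dots,n-1\}$ and a corridor $\{c_1,\dots,c_k\}$, with $S_0=0$. The observations are $0,1,\dots,k$. On the ring, observation $0$ moves $s$ to $s+1\bmod n$, and observation $j\ge1$ moves it to $c_j$. From $c_j$ the next state is always $c_{\min\{j+1,k\}}$. The reward is 1 in $c_k$ and 0 elsewhere.

*Environments.* Each map $\vartheta:\{0,\dots,n-1\}\to\mathcal A$ defines one environment. Action $\vartheta(s)$ taken at ring state $s$ is called a *hit*.

Define the *progress* $x(h)$ as follows. If $\phi(h)=c_j$, then $x(h)=j$. On the ring, $x(h)$ is the number of consecutive hits at the end of $h$, capped at $k-1$.

The observation is $0$, with one exception. If the action taken at $h$ is a hit and, counting it, at least $k$ of the last $n$ actions are hits, then the observation is $x(h)+1$.

*(a)* A hit at ring progress $k-1$ always triggers the exception, because $k\le n$. So whenever $x<k$, a hit or a corridor step raises progress by exactly one, and any other action resets it to zero.

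Reward is earned exactly at progress $k$. Always hitting is therefore optimal, and this policy $\pi$ has $\lambda_\pi=1$ and $\tau_\pi\le k$. For $\gamma=1-1/\tau$, we get $V_*^\gamma(h)=\gamma^{k-x(h)}\tau$. At a ring state $s=\phi(h)$,
$$Q_*^\gamma(h,a)=\begin{cases}\gamma^{k-x(h)}\tau&\text{if }a=\vartheta(s),\\ \gamma^{k+1}\tau&\text{otherwise.}\end{cases}$$
Let $q$ take the exact values in the corridor, and the values for $x=0$ on the ring. Then $e_q(h)$ vanishes unless $h$ is on the ring and ends in a hit. In that case $e_q(h)\le(1-\gamma^{x(h)})\tau\le k$.

Start from any history and follow any policy. Among any $n$ consecutive times $t\ge1$, at most $k-1$ histories $H_t$ are on the ring and end in a hit. Indeed, a $k$th such hit would have triggered the exception. For $\tau\ge n$, it follows that
$$(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P\big(e_q(H_t)>0\big)\le(1-\gamma)\Big(1+\frac{k-1}{1-\gamma^n}\Big)\le\frac k{\sum_{i<n}\gamma^i}\le\frac{2k}n.$$
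The last step uses $\gamma^i\ge1-i/n$. Hence $\overline\Delta_{n,p}\le2k(2k/n)^{1/p}$.

*(b)* Draw $\vartheta$ uniformly. Consider the actions that the agent would take if every observation were $0$. These are independent of $\vartheta$, and they agree with its actual actions until the first nonzero observation.

Any $n$ consecutive steps of this hypothetical run use distinct ring states. Given the actions, the hits in such a window are independent events of probability $1/A$. So the window contains at least $k$ hits with probability at most $\binom nkA^{-k}\le(n/A)^k$.

By a union bound, the exception occurs within $T$ steps with probability at most $T(n/A)^k\le1/2$. If it does not occur, the agent earns nothing. The regret averaged over $\vartheta$ is thus at least $T/2$, and some $\vartheta$ attains this. ∎

### B.2 Proof of Corollary 9

Take
$$k=\lceil(4d+1)/c\rceil,\qquad n=S-k,\qquad A=n^2,\qquad\tau=n,\qquad T=\lfloor n^k/2\rfloor.$$
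For large $S$ we have $n\ge k$, so $S\le2n$. Moreover, $(SA\tau)^d\le(2n^4)^d$ and $T^c\ge n^{4d+1}/4$. Once $S$ exceeds a threshold depending only on $d$ and $c$, the assumed learning term is therefore at most $T/4$.

Theorem 8 then gives $K\cdot2k(2k/n)^{1/p}\ge1/4$. Hence $K\ge S^{1/p}/(32k^2)$. ∎
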